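# Variance-Reduced Q-learning with Few Epochs: Cascades, Filters and Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many times Q-learning must be recentered for variance reduction to pay off. We consider discounted Markov decision processes (MDPs) with horizon $H=(1-\gamma)^{-1}$ under synchronous sampling, and all schemes that recenter $M$ times and otherwise take prescribed convex combinations of past updates. This class contains variance-reduced Q-learning and Variance-Reduced Cascade Q-learning (VRCQ), with any step sizes in $[0,1]$ and any cascade depth. We prove that, up to logarithmic factors, the best such scheme needs
$$\frac{H^2}{\epsilon^2}+\Big(\frac{H^3}{\epsilon^2}\Big)^{\alpha_M},\qquad \alpha_M=\frac{2\cdot 3^{M-1}}{3^M-1},$$
samples per state-action pair to reach $\ell_\infty$-error $\epsilon\|\Theta^\star\|_\infty$. At constant accuracy the exponents of $H$ are $3,\ 9/4,\ 27/13,\dots$, and about $\log_3\log H$ epochs are necessary and sufficient to reach the statistical limit $H^2$. VRCQ attains the bound when its step size grows suitably from epoch to epoch. Our lower bounds refute the guarantees originally stated for Cascade Q-learning and for the epoch-wise contraction of VRCQ. We show that geometric convergence with epochs of length $\widetilde O(H^2)$ does hold after a short warm-up.

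## 1. Introduction

Model-free reinforcement learning estimates the optimal Q-function $\Theta^\star$ without storing a transition model. Its basic algorithm, Q-learning, takes a maximum of noisy estimates at every step. The resulting upward bias accumulates over the horizon and makes the algorithm statistically suboptimal [LCC+24].

A standard remedy is direct variance reduction [JZ13, SWW+18, Wai19b]. The run is divided into epochs. Each epoch evaluates the Bellman operator accurately at one point, the *anchor*, and uses its remaining samples only to estimate differences from that point. In [Wai19b], each epoch has length $\widetilde O(H^3)$ and halves the error bound.

Boveiri and Mohajerin Esfahani [BM24] proposed passing the updates through two exponential filters in series and averaging the result. They call this Cascade Q-learning (CQ), and its recentered version VRCQ. They state that the second filter shortens the epochs to $\widetilde O(H^2)$.

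VRCQ thus combines two resources, filtering and recentering, and one may ask how far the first can replace the second. *With only $M$ anchors, but complete freedom in the choice of averaging filters, how many samples are needed?* We answer this for every $M$, measuring the error relative to $\|\Theta^\star\|_\infty$ as in [BM24, Theorem 1].

### Main Contributions and Connection to Prior Work

(i) **The cascade does not remove the bias.** On a fixed MDP, CQ with step size $\lambda=N^{-1/2}$ has error at least of order $HN^{-1/4}$ after $N$ iterations (Proposition 1). This contradicts Proposition 1 and Theorem 1(a) of [BM24], and Remark 1 locates the error. A stationary bias of order $\sqrt\lambda$ is known for nonsmooth stochastic approximation with one filter [ZHCX24].

(ii) **A lower bound for every filter and every number of epochs.** Theorem 1 holds with a universal constant and loses no logarithm. Li et al. [LCC+24] used duplicated actions to prove a lower bound for plain Q-learning with constant or rescaled linear step sizes. We borrow that device and nest it, so that the bias left by one epoch becomes the noise of a later one. To our knowledge, only information-theoretic lower bounds were known for recentered Q-learning. Reading averaging weights as a random walk on past iterates is an idea from the analysis of Mann iterations [CSV14].

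(iii) **A matching upper bound.** VRCQ attains the lower bound up to logarithms (Theorem 2). Its early epochs need not reduce the error. They make the anchor an approximate supersolution of the Bellman equation, which limits the variance accumulated in the next epoch. This is a form of the total-variance argument of [AMK13]. Chen, Lu and Zhang [CLZ26] also control variance through supersolutions, which they maintain with bonuses and clipping. Here the property comes from averaging alone, and the rate at which it improves produces the exponents $\alpha_M$.

(iv) **Geometric convergence with short epochs.** After $\lceil\log_3\log H\rceil$ warm-up epochs, VRCQ converges geometrically with epochs of length $\widetilde O(H^2)$ (Theorem 3). This is a corrected form of [BM24, Theorem 1], and it shortens the epochs of [Wai19b] by a factor $H$.

Truncated recursive variance reduction [JKSW24] and the dyadic scheme of [CLZ26] also avoid the cubic epoch length, and the latter is minimax optimal for bounded rewards at all accuracies. Both move their reference points at least order $H$ times and clip their iterates, so they lie outside our class. We do not improve their bounds.

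| Method | Epochs | Samples for relative error $\epsilon$ | Constant $\epsilon$ |
|---|---|---|---|
| [Wai19b], upper bound | $O(\log(1/\epsilon))$ | $H^2\epsilon^{-2}+H^3$ | $H^3$ |
| This paper, both bounds | $1$ | $H^3\epsilon^{-2}$ | $H^3$ |
| This paper, both bounds | $2$ | $H^2\epsilon^{-2}+(H^3\epsilon^{-2})^{3/4}$ | $H^{9/4}$ |
| This paper, both bounds | $3$ | $H^2\epsilon^{-2}+(H^3\epsilon^{-2})^{9/13}$ | $H^{27/13}$ |
| This paper, both bounds | $\ge\log_3\log H$ | $H^2\epsilon^{-2}$ | $H^2$ |

*Table 1. Sample complexity of direct variance reduction, without logarithmic factors.*

Section 2 defines the class of schemes, Section 3 states the results, and Section 4 lists open questions. Section 5 proves the results from four lemmas, which are proved in the appendix.

**Notations.** We write $\|\cdot\|$ for the $\ell_\infty$-norm. Inequalities between arrays are entrywise, and a scalar added to an array is added to every entry. Logarithms are natural unless a base is shown. Throughout, $H\ge3$ and $M_*:=\lceil\log_3\log H\rceil$. A tilde on $O$ or $\Theta$ hides powers of logarithms of the problem parameters.

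## 2. Setting and Problem Description

Consider an MDP with finite state set $\mathcal X$, finite action set $\mathcal U$ and known deterministic reward $r$. Let $D=|\mathcal X||\mathcal U|$. For $f:\mathcal X\to\mathbb R$, let $(Pf)(x,u)$ and $\operatorname{Var}(f)(x,u)$ be the mean and variance of $f$ at the successor of $(x,u)$. With $V_\Theta(x)=\max_u\Theta(x,u)$, the Bellman operator is
$$\mathcal T(\Theta)=r+\gamma PV_\Theta .$$
Each of its entries is convex in $\Theta$. Its fixed point is $\Theta^\star$, and we put $V^\star=V_{\Theta^\star}$.

A *sample* consists of one successor $x_n(x,u)$ for every pair $(x,u)$. All draws are independent. A sample defines $(\widehat P_nf)(x,u)=f(x_n(x,u))$ and $\widehat{\mathcal T}_n(\Theta)=r+\gamma\widehat P_nV_\Theta$. We write $\widetilde P_m$ and $\widetilde{\mathcal T}_m$ for the averages of these operators over a separate batch of $N_{\mathcal T}(m)$ samples.

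**Algorithm 1 (VRCQ [BM24]).** Start from $\Theta_0=0$. In epoch $m=0,1,\dots$, set $\lambda=\lambda(m)$ and $Y_1=Z_1=\Theta_m$. For $n=1,\dots,N_e$, draw a fresh sample and compute
$$
\begin{aligned}
Y_{n+1}&=(1-\lambda)Y_n+\lambda Z_n,\\
Z_{n+1}&=(1-\lambda)Z_n+\lambda\big(\widehat{\mathcal T}_n(Y_{n+1})-\widehat{\mathcal T}_n(\Theta_m)+\widetilde{\mathcal T}_m(\Theta_m)\big).
\end{aligned}
$$
The epoch returns $\Theta_{m+1}=N_e^{-1}\sum_{n=1}^{N_e}Y_{n+1}$.

Since $\widehat{\mathcal T}_n(0)=\widetilde{\mathcal T}_0(0)=r$, the first epoch is CQ. We now replace the cascade and the final average by arbitrary averaging rules.

**Definition 1 (Filtered scheme).** A *filtered scheme with $M$ epochs* has change times $0=n_0\le n_1\le\dots\le n_M$. Index $n$ belongs to epoch $m$ if $n_m<n\le n_{m+1}$. Starting from $G_0=\Theta_0=0$, the scheme computes, for $n$ in epoch $m$,
$$
X_n=\sum_{i=0}^{n-1}w_{n,i}G_i,\qquad
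G_n=\widehat{\mathcal T}_n(X_n)-\widehat{\mathcal T}_n(\Theta_m)+\widetilde{\mathcal T}_m(\Theta_m),
$$
and then
$$\Theta_{m+1}=\sum_{i=0}^{n_{m+1}}w^{(m+1)}_iG_i .$$
Every row of weights is a probability vector. The weights, change times and batch sizes are deterministic, and may depend on $\gamma$, $|\mathcal X|$ and $|\mathcal U|$. The output is $\Theta_M$.

The definition covers time-varying step sizes, cascades of any depth, mini-batches, target networks, Halpern anchoring and iterate averaging. Filters may carry their state from one epoch to the next, and there is no memory restriction.

## 3. Main Results

Our bounds are expressed through the rate
$$
R_M(N):=\frac{H}{\sqrt N}+\frac{H^{3/2}}{N^{\frac34(1-3^{-M})}} .
$$
The first term is statistical. The second is the cost of having only $M$ anchors.

### 3.1. Cascade Q-learning: The Effect of a Single Epoch

**Proposition 1 (Bias of CQ).** *For each $H$ there is an MDP with two actions, at most $3H+2$ states, $\|r\|\le1$ and $\|\Theta^\star\|=1$, with the following property. For all $\lambda\in(0,1)$ and $N_e\ge4H/\lambda$, the first epoch of Algorithm 1 satisfies*
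$$\mathbb E\|\Theta_1-\Theta^\star\|\ge H\sqrt\lambda/4608 .$$

**Remark 1 (Consequences for [BM24]).** With $\lambda=N_e^{-1/2}$, the error is at least of order $HN_e^{-1/4}$, whereas [BM24, Proposition 1] asserts $O(H\sqrt{\log D/N_e})$. With the epoch length $N_e\asymp H^2\log D$ of [BM24, Theorem 1(a)], the first epoch *multiplies* the error by at least order $\sqrt H/(\log D)^{1/4}$.

The cause is [BM24, Lemma 2], which assigns variance $O(\lambda^2)$ to twice-filtered noise. Its induction uses the bound for the second filter in place of the bound for the first. For white noise of unit variance, the stationary variance after both filters is
$$\lambda\,\frac{1+(1-\lambda)^2}{(2-\lambda)^3}\sim\frac\lambda4 .$$
The minimax and single-action results of [BM24] use the same lemma. We neither refute nor reprove those two results.

### 3.2. A Lower Bound for All Filtered Schemes

**Theorem 1 (Lower bound).** *There is a universal constant $c\in(0,1)$ with the following property. Let $|\mathcal U|=2$ and $|\mathcal X|\ge2(3H)^{\min\{M,M_*+1\}}$. For every filtered scheme with $M$ epochs that draws at most $N$ samples, there is an MDP on $\mathcal X\times\mathcal U$ with $\|r\|\le1$ and $\|\Theta^\star\|\ge 1$ such that*
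$$\mathbb E\|\Theta_M-\Theta^\star\|\ge c\,\min\{1,R_M(N)\}\,\|\Theta^\star\| .$$

The required number of states is polynomial in $H$ for fixed $M$. Its logarithm is $O(\log^2H)$ uniformly in $M$, so the dimension does not account for the powers of $H$.

**Remark 2 (Exact recentering does not help).** If $N^{(1-3^{1-M})/2}\le\min\{2^{-13}H,\ \sqrt N/64\}$, the proof of the second term counts only the inner iterations. In that range the second term remains a lower bound, capped at a constant, even if every $\mathcal T(\Theta_m)$ is supplied exactly and at no cost.

### 3.3. An Optimal Schedule for VRCQ

Given $M$, $N_e$ and a logarithmic factor $L\ge1$, define the *warm-up schedule*
$$
\bar N=\frac{N_e}{2^{14}M^2L},\qquad k_m=\bar N^{(1-3^{-m})/2},\qquad \lambda(m)=\frac{k_{m+1}}{N_e},\qquad N_{\mathcal T}(m)=N_e. \tag{1}
$$
Apart from the factors $M$ and $L$, the step sizes are $N_e^{-2/3},N_e^{-5/9},N_e^{-14/27},\dots$. They increase towards the value $N_e^{-1/2}$ used in [BM24].

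**Theorem 2 (Matching upper bound).** *Let $\delta\in(0,1)$ and $L=\log(5MDN_e/\delta)$, and suppose that*
$$\epsilon:=2^{11}ML^{5/4}R_M(N_e)\le1 .$$
*Run the first $M-1$ epochs of Algorithm 1 with the schedule (1). Run the last epoch with $\lambda=HL/N_e$ and $N_{\mathcal T}=N_e$, and let $\Theta_M$ be its last iterate $Y_{N_e+1}$. Then, for every MDP,*
$$\|\Theta_M-\Theta^\star\|\le\epsilon\|\Theta^\star\|$$
*with probability at least $1-\delta$. The run draws $2MN_e$ samples.*

Let $N_M(\epsilon)$ be the least number of samples with which a filtered scheme with $M$ epochs achieves $\mathbb E\|\Theta_M-\Theta^\star\|\le\epsilon\|\Theta^\star\|$ for all MDPs on $\mathcal X\times\mathcal U$.

**Corollary 1 (Sample complexity with $M$ epochs).** *For $\mathcal X,\mathcal U$ and $c$ as in Theorem 1, and uniformly in $M\ge1$ and $\epsilon\in(0,c)$,*
$$N_M(\epsilon)=\widetilde\Theta\Big(\frac{H^2}{\epsilon^2}+\Big(\frac{H^3}{\epsilon^2}\Big)^{\alpha_M}\Big).$$
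*The lower bound loses only a universal constant.*

At fixed accuracy the complexity is $H^{2/(1-3^{-M})}$. Hence, when $\log D$ is polylogarithmic in $H$, the number of epochs needed to come within logarithmic factors of $H^2$ is $(1+o(1))\log_3\log H$.

**Remark 3 (Where the exponents come from).** The following heuristic guides both proofs. An epoch that performs the equivalent of $k$ Bellman iterations leaves an error whose variance per transition averages $1/k$. If the next epoch performs $k'$ iterations, it has $N/k'$ samples for each. Its accumulated maximization bias is then about $k'\sqrt{k'/(Nk)}$, which stays bounded only if $k'\lesssim(Nk)^{1/3}$. Starting from $k=1$, this gives $k=N^{(1-3^{-M})/2}$ after $M$ epochs, and the error can shrink only once $k$ reaches $H$. A similar doubly logarithmic number of rounds appears in batched bandits [GHRZ19].

### 3.4. Geometric Convergence after a Warm-up

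The next result uses Algorithm 1 without modification, so every epoch returns its average.

**Theorem 3 (Geometric convergence over epochs).** *Let $M,J\ge1$, $\delta\in(0,1)$ and $L=\log(5(M+J)DN_e/\delta)$, and suppose that*
$$N_e\ge2^{14}M^2L\,(8H)^{2/(1-3^{-M})}. \tag{2}$$
*Use the schedule (1) for $m<M$. For $0\le j<J$, use $\lambda(M+j)=8H/N_e$ and $N_{\mathcal T}(M+j)=4^jN_e$. Then, with probability at least $1-\delta$,*
$$\|\Theta_{M+j}-\Theta^\star\|\le3\cdot2^{-j}\|\Theta^\star\|\qquad\text{for all }0\le j\le J .$$
*For $M=M_*$, the right side of (2) is $O(M_*^2LH^2)$.*

**Remark 4 (The role of the second filter).** The proofs of Theorems 2 and 3 use the cascade only through Lemma 3 below. The single-filter kernel $\kappa_k=\lambda(1-\lambda)^{k-1}$ satisfies the same estimates, with $q_n=(1-\lambda/H)^{n-1}$. Both theorems therefore also hold for averaged variance-reduced Q-learning with these step sizes. By Theorem 1, further filters can gain at most logarithmic factors in the worst case.

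## 4. Conclusion and Future Directions

Among filtered schemes, the number of anchors determines the best possible power of the horizon, and one or two exponential filters already achieve it. Three questions remain open.

(i) **Signed or data-dependent weights.** Theorem 1 relies on deterministic nonnegative weights. It does not cover extrapolation or adaptive step sizes.

(ii) **Absolute accuracy for bounded rewards.** Our lower bound applies when $\|r\|\le1$ and the error is not normalized, but it need not be sharp there, since $\|\Theta^\star\|$ can be of order $H$.

(iii) **Zero-sum games.** The upper bound uses the convexity of $\mathcal T$. We do not know whether short epochs suffice for the Shapley operator.

## 5. Proofs of the Main Results

### 5.1. Preliminaries

**Ladders.** A *ladder of height* $h\ge1$ is an MDP with the following structure.

- There are two actions, with the same transition law at each state.
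- The states are partitioned into levels $0,\dots,h$, and each transition from a positive level goes down exactly one level.
- Level $h$ is a single state, the *top*. Level $0$ is a single absorbing state, the *exit*.
- A nonempty set of states other than the exit is *marked*. With $\varphi$ its indicator, the reward is $r=\gamma P\varphi-\varphi$.

In a ladder, $\Theta^\star(x,u)=-\varphi(x)$, so $\|\Theta^\star\|=1$ and $\|r\|\le1$. For a fixed filtered scheme, define the *amplitude* of a ladder $\mathcal L$ after $m$ epochs by
$$A_m(\mathcal L):=\mathbb E\big[(V_{\Theta_m}-V^\star)(\text{top})\big].$$
It satisfies $A_m(\mathcal L)\le\mathbb E\|\Theta_m-\Theta^\star\|$.

**The index chain.** To study $\Theta_{m+1}$, discard the later epochs and regard $\Theta_{m+1}$ as $X_n$ with $n=n_{m+1}+1$ and $w_{n,i}=w_i^{(m+1)}$. Let $(I_t)$ be the Markov chain that starts at this index, moves from $n$ to $i$ with probability $w_{n,i}$, and is absorbed at $0$.

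Call step $t\ge1$ *$(j,B)$-good* if $I_t$ belongs to epoch $j$ and $I_{t-1}-I_t\le B$. Let $\nu(j,B,\ell)$ be the expected number of such steps among the first $\ell$.

The first lemma converts an error present in the anchor $\Theta_j$ into a bias of $\Theta_{m+1}$.

**Lemma 1.** *Let $\mathcal L$ be a ladder of height $h$ with $S$ states, and let $1\le\ell\le H$ be an integer. There is a ladder $\mathcal L'$, depending only on $\mathcal L$ and $\ell$, of height $h+\ell$ and with $h+1+\ell(S+h)\le3HS$ states, such that the following holds. If $j\le m$ and $A_j(\mathcal L)\ge0$, then for every integer $B\ge1$,*
$$A_{m+1}(\mathcal L')\ge\frac{A_j(\mathcal L)\,\nu(j,B,\ell)}{128}\min\Big\{\frac1h,\frac1{\sqrt{hB}}\Big\}.$$

The second lemma says that a scheme either retains its initial error or makes many good steps.

**Lemma 2.** *Let $n_{m+1}\le N$. Suppose that for each $j\le m$ there is a ladder with at most $S$ states, height at most $h_j$ and $A_j\ge1/8$, where $h_j\le4^{j-m}h_m$. Then for every integer $1\le\ell\le H$ there is a ladder with at most $3HS$ states, height at most $\ell+h_m$, and*
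$$A_{m+1}\ge\frac18\min\Big\{1,\ 2^{-11}\frac{\ell}{h_m},\ 2^{-11}\sqrt{\frac{\ell^3}{h_mN}}\Big\}.$$

**The cascade kernel.** Consider one epoch of Algorithm 1 with anchor $\bar\Theta$ and $\lambda\in(0,1)$. Number its iterations from $1$, put $X_n=Y_{n+1}$, and let $G_n$ be the recentered update at $X_n$. Define
$$\kappa_k=k\lambda^2(1-\lambda)^{k-1},\qquad\bar\kappa_n=\sum_{k\ge n}\kappa_k,$$
$$q_n=\bar\kappa_n+\gamma\sum_{i=1}^{n-1}\kappa_{n-i}q_i,\qquad\tau_n=1+\gamma\sum_{i=1}^{n-1}\kappa_{n-i}\tau_i .$$

**Lemma 3.** *The sequence $(\kappa_k)_{k\ge1}$ is a probability distribution, and*
$$X_n=\bar\kappa_n\bar\Theta+\sum_{i=1}^{n-1}\kappa_{n-i}G_i. \tag{3}$$
*Moreover:*

*(a) $\kappa_n\le\lambda\bar\kappa_n\le\lambda$ and $\sum_n\bar\kappa_n\le2/\lambda$;*

*(b) $q_n\le\min\{1,\,2\exp(-\lambda n/(2H))\}$ and $\sum_nq_n\le2H/\lambda$;*

*(c) $\tau_n\le\min\{H,\,1+\lambda n\}$.*

The last lemma tracks the error and the one-sided Bellman residual through an epoch. It is applied conditionally on the anchor and the recentering batch.

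**Lemma 4.** *Suppose that, for some $E>0$ and $\rho,\bar\zeta\ge0$,*
$$\|\bar\Theta-\Theta^\star\|\le E,\qquad\mathcal T(\bar\Theta)\le\bar\Theta+\rho,\qquad\|\widetilde{\mathcal T}(\bar\Theta)-\mathcal T(\bar\Theta)\|\le\bar\zeta .$$
*Let $L>0$ and $\eta\in(0,1/2]$ be such that*
$$b:=2\eta E+\min\{H,\,1+\lambda N_e\}\Big(2\eta\rho+\bar\zeta+\frac{16\lambda LE}{\eta}\Big)\le E .$$
*Let $\bar X=N_e^{-1}\sum_{n\le N_e}X_n$. Then, with probability at least $1-3N_eD\exp(-L)$,*
$$\|X_n-\Theta^\star\|\le q_nE+b\qquad\text{for all }n\le N_e, \tag{4}$$
$$\mathcal T(\bar X)\le\bar X+\frac{12E}{\lambda N_e}+3E\sqrt{\frac{2L}{N_e}}+\bar\zeta. \tag{5}$$

### 5.2. Proof of Proposition 1

Let $\mathcal L_0$ be the ladder of height $1$, whose top is marked. Then $A_0(\mathcal L_0)=1$. Apply Lemma 1 with $j=m=0$ and $\ell=\lfloor H\rfloor$. The resulting ladder has $3\ell+2$ states.

By (3), for $t\ge1$ the index chain can be written as
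$$I_t=\max\{0,\ n-\xi_1-\dots-\xi_t\}.$$
Here $n$ is uniform on $\{1,\dots,N_e\}$, and the $\xi_t$ are independent with law $\kappa$ and mean at most $2/\lambda$. Hence $\Pr(I_\ell=0)\le2\ell/(\lambda N_e)\le1/2$.

Take $B=\lceil8/\lambda\rceil\le9/\lambda$. Markov's inequality gives $\Pr(\xi_t>B)\le1/4$. Each of the steps $2,\dots,\ell$ is therefore good with probability at least $1/4$, so
$$\nu(0,B,\ell)\ge(\ell-1)/4\ge H/12 .$$
Lemma 1 now gives $A_1\ge\frac{H}{12\cdot128}\cdot\frac{\sqrt\lambda}{3}$. ∎

### 5.3. Proof of Theorem 1

Put $K_j=N^{(1-3^{-j})/2}$. Then
$$K_0=1,\qquad K_{j+1}^3=NK_j,\qquad K_{j+1}/K_j=N^{3^{-j-1}} .$$
We can write $R_M(N)=R'+R''$ with
$$R'=H/\sqrt N,\qquad R''=R'\sqrt{H/K_{M-1}}. \tag{6}$$
It suffices to prove lower bounds of order $\min\{1,R'\}$ and $\min\{1,R''\}$ separately. Every instance is padded to $|\mathcal X|$ states with isolated absorbing states of reward zero.

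**The statistical term.** This is the usual two-point argument. Take two states with rewards $+1$ and $-1$. From each of the four pairs, move to the first state with probability $(1+\vartheta)/2$ and otherwise to the second. Let $\vartheta=\pm\vartheta_0$, where $\vartheta_0=\frac14\min\{H^{-1},N^{-1/2}\}$. Then $\Theta^\star=r+\gamma H\vartheta$ and $1\le\|\Theta^\star\|\le5/4$.

The Kullback–Leibler divergence between the two laws of the data is at most $4N\cdot3\vartheta_0^2\le3/4$. By Pinsker's inequality, their total variation distance is at most $2/3$. The two expected errors thus sum to at least $2\gamma H\vartheta_0/3$, which is of order $\min\{1,R'\}$.

**The second term.** If $K_{M-1}>2^{-13}H$, then $R''\le91R'$. If $K_{M-1}>\sqrt N/64$, then $R''\le8(R')^{3/2}$. In both cases $\min\{1,R''\}\le91\min\{1,R'\}$, and we are done. We may therefore assume
$$K_{M-1}\le\min\{2^{-13}H,\ \sqrt N/64\}.$$
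Set $h_j=2^{13}K_j$. Then $h_{M-1}\le H$, and for $j\le M-2$,
$$h_{j+1}/h_j\ge N^{3^{1-M}}=N/K_{M-1}^2\ge2^{12}.$$

We claim that for each $m\le M-1$ there is a ladder with at most $2(3H)^m$ states, height at most $h_m$ and $A_m\ge1/8$. For $m=0$, take $\mathcal L_0$. For the step from $m\le M-2$ to $m+1$, let $\ell=\lceil h_{m+1}/2\rceil\le H$. Then
$$\ell+h_m\le h_{m+1},\qquad\frac{\ell}{h_m}\ge2^{11},\qquad\frac{\ell^3}{h_mN}\ge2^{23},$$
and Lemma 2 proves the claim.

Apply Lemma 2 once more, with $m=M-1$ and $\ell=\lfloor H\rfloor\ge H/2$. It gives a ladder with at most $2(3H)^M$ states and
$$A_M\ge\tfrac18\min\{2^{-12},\ 2^{-19}R''\}\ge2^{-22}\min\{1,R''\}.$$

It remains to check the number of states. If $M\ge2$, then $N^{1/3}=K_1\le H$, so $2^{12\cdot3^{M-1}}\le N\le H^3$. This gives $3^{M-1}\le\log H$. Thus $M\le M_*+1$ in the present case, and the ladder fits into $\mathcal X$. ∎

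### 5.4. Proof of Theorem 2

If $\Theta^\star=0$, then $r=0$ and all iterates vanish. Otherwise, rescale so that $\|\Theta^\star\|=1$. Then $\|r\|\le2$. The hypothesis $\epsilon\le1$ implies $\bar N\ge1$.

If $\|\Theta_m-\Theta^\star\|\le E$, Hoeffding's inequality gives, with probability at least $1-2D\exp(-L)$,
$$\|\widetilde{\mathcal T}_m(\Theta_m)-\mathcal T(\Theta_m)\|\le(1+E)\sqrt{2L/N_{\mathcal T}(m)}. \tag{7}$$
For $E\ge1$ and $N_{\mathcal T}(m)=N_e$, we may thus take $\bar\zeta=3E\sqrt{L/N_e}$. Each epoch uses (7) and Lemma 4 once. It therefore fails with probability at most $5N_eD\exp(-L)=\delta/M$. We work on the event that no epoch fails.

**Warm-up epochs.** Let $E_m=(1+1/M)^m$. We show that after $m\le M$ epochs of the schedule (1),
$$\|\Theta_m-\Theta^\star\|\le E_m\le3,\qquad\mathcal T(\Theta_m)\le\Theta_m+13E_m/k_m. \tag{8}$$
This holds for $m=0$, because $\mathcal T(0)=r\le2$. From (1) and $k_{m+1}^3=\bar Nk_m$, we have
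$$k_{m+1}\sqrt{\frac L{N_e}}\le\frac1{128M},\qquad\frac{k_{m+1}^3L}{k_mN_e}=\frac1{2^{14}M^2}. \tag{9}$$

Assume (8) at $m$. Apply Lemma 4 with
$$E=E_m,\qquad\rho=\frac{13E}{k_m},\qquad\eta=\frac{k_m}{128Mk_{m+1}} .$$
Since $1+\lambda N_e\le2k_{m+1}$, (9) gives
$$
\frac bE\le2\eta+2k_{m+1}\Big(\frac{26\eta}{k_m}+3\sqrt{\frac L{N_e}}+\frac{16k_{m+1}L}{N_e\eta}\Big)\le\frac{2+52+6+32}{128M}\le\frac1M .
$$
By (4) and $q_n\le1$, the new error is at most $E_{m+1}$. By (5) and (9), the new residual is at most
$$\frac{12E}{k_{m+1}}+8E\sqrt{\frac L{N_e}}\le\frac{13E}{k_{m+1}} .$$
This proves (8).

**The last epoch.** Put
$$\Gamma=1+H/k_{M-1},\qquad\varepsilon_0=HL\sqrt{\Gamma/N_e}.$$
We have $k_{M-1}\ge N_e^{(1-3^{1-M})/2}/(128M\sqrt L)$. By (6) with $N=N_e$, it follows that $\varepsilon_0\le12\sqrt M\,L^{5/4}R_M(N_e)$. Hence $138\varepsilon_0\le\epsilon\le1$.

Apply Lemma 4 with $E=3$, $\rho=13E/k_{M-1}$ and $\eta=\varepsilon_0/\Gamma$. Here $\eta\le1/2$ and $\lambda=HL/N_e\le\varepsilon_0^2<1$. Moreover,
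$$\frac bE\le26\eta\Gamma+3H\sqrt{\frac L{N_e}}+\frac{16H^2L^2}{N_e\eta}\le45\varepsilon_0\le1 .$$
Lemma 3(b) gives $q_{N_e}\le2\exp(-L/2)\le2/\sqrt{N_e}\le\varepsilon_0$. By (4), the last iterate has error at most $3\cdot46\varepsilon_0\le\epsilon$. ∎

### 5.5. Proof of Corollary 1

If a scheme achieves accuracy $\epsilon<c$ with $N$ samples, Theorem 1 forces $R_M(N)\le\epsilon/c$. Solving each term for $N$ gives
$$N\ge c^2\max\{H^2/\epsilon^2,\ (H^3/\epsilon^2)^{\alpha_M}\}.$$

For the upper bound, first let $M\le M_*$, and normalize $\|\Theta^\star\|=1$. In epoch $m$ we always have $\|G_n\|\le2+2\|\Theta_m\|+\gamma\|X_n\|$. By induction, $\|X_n\|\le2H(1+\|\Theta_m\|)$. Thus $1+\|\Theta_{m+1}\|\le3H(1+\|\Theta_m\|)$, and the final error never exceeds $(3H)^M$.

Use Theorem 2 with $\delta=\frac\epsilon2(3H)^{-M}$, and choose $N_e$ so that its accuracy is at most $\epsilon/2$. The expected error is then at most $\epsilon$, with the stated number of samples.

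For $M>M_*$, use only $M_*$ epochs. Since $\alpha_{M_*}\le\min\{1,\ \frac23+3^{-M_*}\}$ and $3^{-M_*}\le1/\log H$, we have $(H^3/\epsilon^2)^{\alpha_{M_*}}\le\exp(3)\,H^2/\epsilon^2$. ∎

### 5.6. Proof of Theorem 3

Normalize $\|\Theta^\star\|=1$. As in Section 5.4, each epoch fails with probability at most $\delta/(M+J)$. Condition (2) says that $k_M\ge8H$. It implies $\bar N\ge1$ and $H\sqrt{L/N_e}\le2^{-10}$.

We prove by induction on $j$ that, with $E=3\cdot2^{-j}$,
$$\|\Theta_{M+j}-\Theta^\star\|\le E,\qquad\mathcal T(\Theta_{M+j})\le\Theta_{M+j}+4E/H .$$
For $j=0$ this follows from (8), whose proof used only $\bar N\ge1$.

Assume the claim at $j$. By (7) and $N_{\mathcal T}=4^jN_e$, we may again take $\bar\zeta=3E\sqrt{L/N_e}$. With $\eta=1/64$ and $\rho=4E/H$, the quantity $b$ in Lemma 4 satisfies
$$\frac bE\le10\eta+3\cdot2^{-10}+\frac{2^{13}H^2L}{N_e}\le\frac14 .$$
The average of the $q_n$ is at most $2H/(\lambda N_e)=1/4$. By (4), the new error is at most $E/2$. By (5), the new residual is at most
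$$\frac{3E}{2H}+8E\sqrt{\frac L{N_e}}\le\frac{4(E/2)}{H}.$$
This completes the induction. ∎

## Appendix A. Proofs of the Auxiliary Lemmas

### A.1. Proof of Lemma 1

**Construction.** Let $p=1/(4h)$. Take unmarked states $s_0,\dots,s_{h+\ell}$, called the *spine*, with exit $s_0$. For $1\le k\le h$, the state $s_k$ moves to $s_{k-1}$. For $k>h$, the state $s_k$ is called *branching*, and it moves

- with probability $p$ to the top $y_k$ of its own copy of $\mathcal L$;
- with probability $p$ to the top $z_k$ of its own unmarked deterministic path of height $h$;
- with probability $1-2p$ to $s_{k-1}$.

The exits of this copy and this path are both identified with $s_{k-1-h}$. The copies keep their marks. This defines a ladder $\mathcal L'$ with the stated height and size.

**Error recursion.** Put $f_n=V_{X_n}-V^\star$ and $e_j=V_{\Theta_j}-V^\star$. Write $\bar f_n$ and $\bar e_j$ for their expectations. We have $(G_0-\Theta^\star)(x,u)=\varphi(x)$. For $i\ge1$ in epoch $m(i)$,
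$$G_i-\Theta^\star=\gamma\widehat P_i(f_i-e_{m(i)})+\gamma\widetilde P_{m(i)}e_{m(i)}+\gamma(P-\widetilde P_{m(i)})\varphi. \tag{10}$$
By induction, all errors vanish at the exit. The errors at any level depend only on the draws made at that level and below.

**A copy retains its amplitude.** We claim that
$$\bar e_j(y_k)-\bar e_j(z_k)=A_j(\mathcal L)=:a. \tag{11}$$
Run the scheme on $\mathcal L$ alone with the draws of the $k$-th copy, and denote its errors by a superscript $\mathcal L$. Let $o_0=s_{k-1-h},o_1,\dots,o_h=z_k$ be the accompanying path. We show that, for $x$ at level $l$ of the copy and all indices,
$$f_i(x)=f_i(o_l)+f_i^{\mathcal L}(x),\qquad e_{j'}(x)=e_{j'}(o_l)+e_{j'}^{\mathcal L}(x).$$

This is clear for $l=0$. Assume it at level $l-1$ and substitute into (10). The parts that are constant on that level contribute $\gamma f_i(o_{l-1})$. This is the value of $G_i-\Theta^\star$ at $o_l$ for either action. The remaining terms are those of the run on $\mathcal L$. The same decomposition holds for $i=0$, because the path is unmarked. Taking convex combinations and then the maximum over actions gives the statement at level $l$. At $l=h$ we obtain (11).

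**Choosing an action from the noise.** Fix an index $n\ge1$ and a branching state $s_k$. Let $\chi_{i,u}$ be $+1$, $-1$ or $0$ according to whether the $i$-th inner draw at $(s_k,u)$ is $z_k$, $y_k$ or $s_{k-1}$. Define
$$
\tilde w_i=w_{n,i}\,\mathbf 1\{i\text{ in epoch }j,\ i\ge n-B\},\qquad\mu_n=\sum_i\tilde w_i,\qquad\Sigma_u=\sum_i\tilde w_i\chi_{i,u}.
$$
Thus $\mu_n$ is the probability that a step from $n$ is good. Let $\hat u$ maximize $\Sigma_u$, with ties broken by an independent fair coin.

Changing the signs of all the $\chi_{i,u}$ preserves their joint law and exchanges the roles of $\hat u$ and the other action. So $\mathbb E|\chi_{i,\cdot}|$ is the same at these two actions. The two values sum to $4p$, and hence $\Pr(\chi_{i,\hat u}\ne0)=2p$. The $i$-th draw at $(s_k,\hat u)$ therefore has law
$$P^{n,i}(s_k,\cdot)=P(s_k,\cdot)+t_i(\delta_{z_k}-\delta_{y_k}),\qquad t_i=\tfrac12\mathbb E\chi_{i,\hat u}.$$
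By independence, $t_i=0$ when $\tilde w_i=0$. Consequently
$$\sum_iw_{n,i}t_i=\tfrac12\mathbb E\max\{\Sigma_1,\Sigma_2\}=\tfrac14\mathbb E|\Sigma_1-\Sigma_2|\ge\tfrac14\mathbb E|\Sigma_1| .$$

At most $B$ of the weights $\tilde w_i$ are nonzero. Pad them with zeros to length $B$ and average over cyclic shifts. Jensen's inequality gives $\mathbb E|\Sigma_1|\ge(\mu_n/B)\,\mathbb E|U|$, where $U$ is a sum of $B$ independent copies of $\chi_{1,1}$.

With $v=2pB=B/(2h)$, we have $\mathbb EU^2=v$ and $\mathbb EU^4\le v+3v^2$. By Hölder's inequality,
$$\mathbb E|U|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\tfrac12\min\{v,\sqrt v\}.$$
Writing $\Lambda=\min\{1/h,\,1/\sqrt{hB}\}$, we conclude that
$$\sum_iw_{n,i}t_i\ge\mu_n\Lambda/16. \tag{12}$$

**A linear lower bound.** Both actions have the same optimal value, so $f_n(s_k)\ge(X_n-\Theta^\star)(s_k,\hat u)$. The following three collections are mutually independent:

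- the inner draws at $s_k$, together with $\hat u$;
- the recentering draws at $s_k$;
- the errors at lower levels.

Taking expectations in (10) therefore gives
$$\mathbb E(G_i-\Theta^\star)(s_k,\hat u)=\gamma(P^{n,i}\bar f_i)(s_k)+\gamma t_i\big(\bar e_{m(i)}(y_k)-\bar e_{m(i)}(z_k)\big).$$
The last term vanishes unless $m(i)=j$. In that case it equals $\gamma t_ia$, by (11).

At every other state, including the states inside the copies, bound the maximum from below by the first action and set $P^{n,i}=P$. Dropping $w_{n,0}\varphi\ge0$ and using (12), we get, for all $n$ and $x$,
$$\bar f_n(x)\ge\gamma\sum_{i=1}^{n-1}w_{n,i}(P^{n,i}\bar f_i)(x)+\frac{\gamma a\Lambda\mu_n}{16}\,\mathbf 1\{x\in\{s_{h+1},\dots,s_{h+\ell}\}\}. \tag{13}$$

**Summing along the index chain.** Given the path $(I_t)$, let $x_0$ be the top. While $I_{t+1}\ge1$, draw $x_{t+1}$ from $P^{I_t,I_{t+1}}(x_t,\cdot)$. The coefficients in (13) are nonnegative and the index strictly decreases, so we may iterate (13) until it terminates. With $\mu_0=0$, this gives
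$$A_{m+1}(\mathcal L')\ge\frac{a\Lambda}{16}\,\mathbb E\sum_{t=0}^{\ell-1}\gamma^{t+1}\mu_{I_t}\,\mathbf 1\{x_t\text{ is on the spine}\}.$$

Whatever the index path, a departure from the spine has probability at most $2p$ per step, and each excursion lasts $h$ steps. Conditionally on any index path with $I_t\ge1$, the state $x_t$ is thus on the spine with probability at least $1-2ph=1/2$.

Finally, $\gamma^\ell\ge(1-1/H)^H\ge1/4$ and $\mathbb E\sum_{t<\ell}\mu_{I_t}=\nu(j,B,\ell)$. These give the claimed bound. ∎

### A.2. Proof of Lemma 2

**Case 1: $\Pr(I_\ell=0)\ge1/2$.** Take the deterministic path $o_0,\dots,o_\ell$ with every state marked except the exit $o_0$. By (10), for $l\ge1$,
$$f_n(o_l)=w_{n,0}+\gamma\sum_{i\ge1}w_{n,i}f_i(o_{l-1}).$$
If $t_0$ is the absorption time of the index chain, then
$$A_{m+1}=\mathbb E\big[\gamma^{t_0-1}\mathbf 1\{t_0\le\ell\}\big]\ge\gamma^\ell/2\ge1/8 .$$

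**Case 2: $\Pr(I_\ell\ge1)>1/2$.** On the event $I_\ell\ge1$, the first $\ell$ steps have total length at most $N$. In particular, $\ell\le N$. Let $B=\lceil2N/\ell\rceil\le3N/\ell$. On that event, at least $\ell/2$ of these steps have length at most $B$. Hence
$$\sum_{j=0}^m\nu(j,B,\ell)\ge\ell/4,$$
and some $j$ satisfies $\nu(j,B,\ell)\ge2^{j-m}\ell/8$.

Apply Lemma 1 to the ladder given for this $j$. Since $h_j\le4^{j-m}h_m$,
$$
A_{m+1}\ge\frac18\cdot2^{j-m-10}\ell\min\Big\{\frac1{h_j},\frac1{\sqrt{h_jB}}\Big\}\ge\frac18\cdot2^{-10}\ell\min\Big\{\frac1{h_m},\frac1{\sqrt{h_mB}}\Big\}.
$$
Substituting $B\le3N/\ell$ finishes the proof. ∎

### A.3. Proof of Lemma 3

Unrolling the two filters gives the coefficient $\kappa_{n-i}$ of $G_i$ in $Y_{n+1}$. Direct summation gives
$$\bar\kappa_n=(1-\lambda)^{n-1}(1+(n-1)\lambda).$$
In particular $\bar\kappa_1=1$, and (3) follows because the coefficients sum to one.

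(a) Use $n\lambda\le1+(n-1)\lambda$ and $\sum_n\bar\kappa_n=(2-\lambda)/\lambda$.

(b) Induction gives $q_n\le1$. Summing the recursion gives $(1-\gamma)\sum_{n\le N}q_n\le2/\lambda$ for every $N$.

For the exponential bound, put $\omega=1-\lambda(1-\sqrt\gamma)\le\exp(-\lambda/(2H))$. Then
$$\sum_{k\ge1}\kappa_k\omega^{-k}=\frac{\lambda^2\omega}{(\omega-1+\lambda)^2}=\frac\omega\gamma .$$
If $\gamma q_i\le\omega^i$ for all $i<n$, then $q_n\le\sum_{k\ge1}\kappa_k\omega^{n-k}\le\omega^n/\gamma$. So this bound holds for every $n$, and $1/\gamma\le2$.

(c) Induction gives $\tau_n\le H$. If $\tau_i\le1+\lambda(i-1)$ for all $i<n$, then
$$
\tau_n-1\le\sum_{k<n}\kappa_k\big(1+\lambda(n-1-k)\big)=\sum_{k<n}\big(\kappa_k+\lambda(1-\bar\kappa_k)\big)\le\lambda(n-1),
$$
where the last step uses (a). ∎

### A.4. Proof of Lemma 4

Put $e=V_{\bar\Theta}-V^\star$, $f_n=V_{X_n}-V^\star$ and $\zeta=\widetilde{\mathcal T}(\bar\Theta)-\mathcal T(\bar\Theta)$. Then $\|e\|\le E$, and
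$$G_n=\mathcal T(X_n)+W_n+\zeta=\Theta^\star+\gamma Pf_n+W_n+\zeta,\qquad W_n=\gamma(\widehat P_n-P)(f_n-e). \tag{14}$$

**Concentration.** Let $W_n'=W_n\mathbf 1\{\|f_n\|\le2E\}$. Each entry is a martingale difference. Its conditional range has length at most $6E$, and its conditional variance is at most $\gamma\operatorname{Var}(f_n-e)$.

For martingale differences with $|d_i|\le1$, the inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$ gives
$$\Pr\Big(\sum_id_i\ge\sum_i\mathbb E[d_i^2\mid\text{past}]+L\Big)\le\exp(-L).$$
Let $\theta=\eta/(16E)$. Apply this to $d_i=\pm(\theta/\lambda)\kappa_{n-i}W_i'(x,u)$, using $\kappa_k\le\lambda$. Also apply the Azuma–Hoeffding inequality to $\sum_nW_n'$. With probability at least $1-(2N_e+1)D\exp(-L)$, we obtain
$$\Big|\sum_{i<n}\kappa_{n-i}W_i'\Big|\le\gamma\theta\sum_{i<n}\kappa_{n-i}\operatorname{Var}(f_i-e)+\frac{16\lambda LE}\eta\qquad(n\le N_e), \tag{15}$$
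$$\frac1{N_e}\sum_{n\le N_e}W_n'\ge-3E\sqrt{2L/N_e}. \tag{16}$$
The rest of the proof is deterministic on this event.

**A concave barrier.** On $[-E,E]$ define
$$g(t)=2\eta E-\frac{\eta}{2E}(E-t)^2,$$
and let $\psi=g(e)$. The function $g$ is concave, with $0\le g\le2\eta E$ and $0\le g'\le2\eta\le1$. It satisfies
$$P\psi=g(Pe)-8\theta\operatorname{Var}(e),\qquad\gamma g(t)\le g(\gamma t). \tag{17}$$
The second relation follows from concavity and $g(0)\ge0$.

Let $\Delta(x,u)=V^\star(x)-\Theta^\star(x,u)\ge0$. The residual hypothesis gives
$$\gamma Pe(x,u)=\big(\mathcal T(\bar\Theta)-\Theta^\star\big)(x,u)\le e(x)+\Delta(x,u)+\rho .$$
Both $\gamma Pe(x,u)$ and $e(x)$ lie in $[-E,E]$, so the bounds on $g'$ imply
$$g(\gamma Pe)(x,u)\le\psi(x)+\Delta(x,u)+2\eta\rho. \tag{18}$$

**Proof of (4).** Put
$$\beta=2\eta\rho+\bar\zeta+16\lambda LE/\eta,\qquad a_n=q_nE+\beta\tau_n .$$
By the definitions of $q_n$ and $\tau_n$, and by Lemma 3,
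$$a_n=\bar\kappa_nE+\gamma\sum_{i<n}\kappa_{n-i}a_i+\beta,\qquad2\eta E+a_n\le q_nE+b\le2E .$$
We prove $|f_n|\le\psi+a_n$ by induction. Assume it for all $i<n$. For these $i$ we have $\|f_i\|\le2E$, and hence $W_i=W_i'$.

Fix $i<n$ and a sign $\sigma\in\{-1,1\}$, and let $d=\psi+a_i-\sigma f_i$. This function is nonnegative and $\max d-\min d\le5E$. Therefore
$$\operatorname{Var}(d)\le P(d-\min d)^2\le5E\,Pd .$$
Up to an additive constant, $f_i-e$ equals $(\sigma\psi-e)-\sigma d$. The map $t\mapsto\sigma g(t)-t$ is $2$-Lipschitz, so $\operatorname{Var}(\sigma\psi-e)\le4\operatorname{Var}(e)$. It follows that
$$\operatorname{Var}(f_i-e)\le8\operatorname{Var}(e)+10E\,Pd .$$
Now $\sigma Pf_i=P\psi+a_i-Pd$ and $10E\theta\le1$. By (17), both variance terms are absorbed:
$$\gamma\big(\sigma Pf_i+\theta\operatorname{Var}(f_i-e)\big)\le\gamma g(Pe)+\gamma a_i\le g(\gamma Pe)+\gamma a_i .$$

Combine this with (3), (14) and (15), and use $g\ge0$. For both signs,
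$$
\begin{aligned}
\sigma(X_n-\Theta^\star)&\le\bar\kappa_nE+\sum_{i<n}\kappa_{n-i}\big(g(\gamma Pe)+\gamma a_i+\bar\zeta\big)+\frac{16\lambda LE}\eta\\
&\le g(\gamma Pe)+a_n-2\eta\rho .
\end{aligned}
$$
Since $g\le2\eta E$, this gives (4) at index $n$. By (18), it also gives
$$|X_n-\Theta^\star|(x,u)\le\psi(x)+a_n+\Delta(x,u).$$
Thus $X_n(x,u)\le V^\star(x)+\psi(x)+a_n$ for every action. For an optimal action, $\Delta=0$ and $X_n(x,u)\ge V^\star(x)-\psi(x)-a_n$. Hence $|f_n|\le\psi+a_n$, which closes the induction.

**Proof of (5).** Summing (3) over $n$ gives
$$\sum_{n=1}^{N_e}(G_n-X_n)=\sum_{i=1}^{N_e}\bar\kappa_{N_e-i+1}(G_i-\bar\Theta).$$
Each difference
$$G_i-\bar\Theta=\gamma\widehat P_i(f_i-e)+\big(\mathcal T(\bar\Theta)-\bar\Theta\big)+\zeta$$
has norm at most $3E+2E+\bar\zeta\le6E$, because $\bar\zeta\le b\le E$. By Lemma 3(a), the sum is at most $12E/\lambda$.

The convexity of $\mathcal T$, together with (14) and (16), now yields
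$$
\mathcal T(\bar X)\le\frac1{N_e}\sum_n\mathcal T(X_n)=\frac1{N_e}\sum_n(G_n-W_n)-\zeta\le\bar X+\frac{12E}{\lambda N_e}+3E\sqrt{\frac{2L}{N_e}}+\bar\zeta .
$$
This is (5). ∎
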